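# A dichotomy for approximating ice-type partition functions with non-negative weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ice-type constraint prescribes the in-degree of a vertex and gives a non-negative rational weight to each way of attaining it. For every finite set of such constraints, we classify the approximability of the partition function on $n$-vertex graphs with dangling edges and arbitrary non-negative edge weights. In one case there are randomized algorithms achieving a factor $2^{o(n)}$ in polynomial time, and a factor $1\pm\varepsilon$ in time $2^{O(n^{2/3})}$ times a polynomial. In the other, it is NP-hard to achieve a factor $c^n$ for some $c>1$. Apart from one trivial family, the dividing line is a two-hole inequality of the kind used to approximate the permanent. We also show that the log-concave constraints, which are known to admit an fpras, form a maximal tractable class unless NP = RP.

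## 1. PROBLEM DESCRIPTION AND HISTORY

An *ice-type constraint* is a non-zero function $f:\{0,1\}^d\to\mathbb Q_{\ge0}$ that is supported on inputs of a single Hamming weight, called its *rank*. Let $\mathcal F$ be a finite set of such constraints.

In a *network over* $\mathcal F$, each of $n$ vertices $v$ carries a constraint $f_v\in\mathcal F$ and has one *pin* for each argument of $f_v$. Some disjoint pairs of pins are joined into *edges*, and the remaining pins are *ports*. Each pin $h$ has an *activity* $\lambda_h:\{0,1\}\to\mathbb R_{\ge0}$. A *configuration* $x$ assigns a bit to every pin so that the two pins of each edge differ; we read $x_h=1$ as an arrow pointing into the vertex. The *partition function* is

$$Z=\sum_x\ \prod_v f_v(x_v)\prod_h\lambda_h(x_h).$$

The computational problem is to approximate $Z$, given a network with rational activities.

Let $E_{d,k}$ be the indicator function of Hamming weight $k$ on $d$ bits. The permanent is the partition function of a bipartite network with $E_{d,1}$ at the rows and $E_{d,d-1}$ at the columns. These can be assembled from the two *matching constraints* $\mathcal D=\{E_{3,1},E_{3,2}\}$. Bipartite subgraphs with given degrees, 0,1 flows and the six-vertex model are further examples.

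Progress on the permanent was long measured in two ways: by the time needed for an arbitrarily close approximation, which Jerrum and Vazirani [16] made mildly exponential, and by the factor achievable in polynomial time. Jerrum, Sinclair and Vigoda [15] settled both questions with a fully-polynomial randomized approximation scheme (fpras), and applied it to degree-constrained subgraphs and flows. Their analysis rests on an inequality between the weights of matchings with holes [15, Lemma 6]. It is natural to ask which other constraints can take the place of the matching constraints.

Several sufficient conditions are known. McQuillan [18] extended the path-switching argument to "windable" functions. There is now an fpras for the common bases of two matroids [9, 19], and the version of Chen and Liu [9] covers all constraints with log-concave generating polynomials. On the negative side, Cai, Liu and Lu [8] proved hardness for the ordered phases of the six-vertex model, which together with [9] classifies that model for positive weights.

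General classifications of approximability are known when variables may be copied freely [7], and when complex unary weights are allowed [2]. In both settings the tractable problems can be solved exactly, so neither captures the behaviour of the permanent.

In this paper we classify all finite sets of ice-type constraints. Given two ports of a network, let $Z_{ab}$ be the total weight of the configurations in which they take the values $a$ and $b$. Define $\kappa(\mathcal F)$ to be the least $\kappa\in[0,\infty]$ such that

$$Z_{00}Z_{11}\le\kappa\,Z_{01}Z_{10}\tag{1}$$

for every pair of ports of every network over $\mathcal F\cup\mathcal D$. We set $\kappa(\mathcal F)=\infty$ if no finite constant works. Say that $\mathcal F$ has *product type* if each of its members is a product of unary functions, equalities and disequalities.

**Theorem 1.** *Let $\mathcal F$ be a finite set of ice-type constraints. Consider $n$-vertex networks over $\mathcal F$, with ports allowed and with arbitrary non-negative rational activities.*

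*(i) If $\mathcal F$ has product type, then $Z$ can be computed exactly in polynomial time.*

*(ii) If $\kappa(\mathcal F)\le4$, then a randomized polynomial-time algorithm approximates $Z$ within a factor $\exp(O(n/\sqrt{\log n}))$. A second randomized algorithm approximates $Z$ within $1\pm\varepsilon$, in time $2^{O(n^{2/3})}$ times a polynomial in the input size and $\varepsilon^{-1}$. Each succeeds with probability at least $3/4$.*

*(iii) In every other case there is a $c>1$ such that approximating $Z$ within a factor $c^n$ is NP-hard, even with activities from a fixed finite set.*

Part (i) is immediate, since each connected system of equalities and disequalities has at most two solutions. The content of the theorem is that a single network violating (1) with $\kappa=4$ makes any non-trivial problem hard, and that there is no other obstruction at the exponential scale.

Call $f$ *log-concave* if $\sum_xf(x)\prod_hz_h^{x_h}$ is log-concave on the positive orthant. Our second result is a converse to the fpras of [9].

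**Theorem 2.** *For every ice-type constraint $f$ that is not log-concave, there is a log-concave ice-type constraint $g$ such that $\{f,g\}$ falls under Theorem 1(iii).*

Chen and Liu show that their curvature hypothesis cannot be weakened by a constant [9, Remark 1.18]. Theorem 2 shows that no individual ice-type constraint can be added to the log-concave class.

The results have three limitations.

- Theorem 1(ii) does not give an fpras. We have not determined whether one always exists, and where one is known it is stronger than our bound.
- The definition of $\kappa$ ranges over all networks, and we give no procedure for computing it. Section 6 gives an explicit sufficient condition for $\kappa=\infty$.
- The prescribed in-degree is essential to the criterion. The constraint $x=y$ violates (1), yet adding it to $\mathcal D$ produces only matchings in general graphs, for which see [20].

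Our algorithm allows holes on the edges and weights them, as in [15]. Choosing the weights by convex programming follows the outline of [9]; see also [11]. The bound on the total weight of holes is an induction in the style of Gurvits [14]. The main new step is to derive a mixing bound from (1) alone, with no algebraic information about the constraints.

Section 2 collects gadget constructions. Section 3 describes the algorithm, and section 4, which is the core of the paper, analyzes its Markov chain. Section 5 proves Theorem 1(iii), and section 6 proves Theorem 2.

## 2. NETWORKS AND GADGETS

### 2.1 Realizing functions

When $Z>0$, a network defines a probability distribution on its configurations. The total number of ones on the ports is constant, because each vertex has a fixed rank and each edge contains exactly one 1. A port can be *forced* to a value by giving the other value activity zero.

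A network *realizes* a function of some of its ports if summing over all other pins gives a positive multiple of that function. The *cross ratio* of a positive $2\times2$ matrix $M$ is $M_{00}M_{11}/(M_{01}M_{10})$. Two such matrices with the same cross ratio differ only by activities.

**Lemma 3.** *(i) Networks over $\mathcal D$ realize every $E_{d,k}$.*

*(ii) By inserting a network over $\mathcal D$ between two ports $x,y$, one can multiply the weight by any positive matrix $M(x,y)$ of cross ratio less than 1.*

*(iii) $\kappa(\mathcal D)\le1$.*

*Proof.* (i) Forcing ports of $E_{3,1}$ gives $E_{1,0}$, $E_{1,1}$ and $E_{2,1}$. Joining $E_{d,1}$ to $E_{3,1}$ by an edge gives $E_{d+1,1}$. Complementing all bits gives $E_{d,d-1}$. For general $k$ we use Tutte's gadget [22]. Join each of $k$ copies of $E_{d,1}$ to each of $d$ copies of $E_{k+1,k}$. The $d$ remaining ports realize $k!\,E_{d,k}$.

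(ii) Insert the vertices $E_{3,1}(1-x,\alpha,z)$ and $E_{3,2}(1-z,\beta,1-y)$, where $\alpha,\beta$ are new ports. Give weight $s$ to each of the events $\alpha=1$ and $\beta=0$. The resulting factor is $M_{00}=M_{11}=s$, $M_{01}=1$, $M_{10}=1+s^2$. Its cross ratio $s^2/(1+s^2)$ takes every value in $(0,1)$.

(iii) This is the switching argument of [15, Lemma 6]. Take configurations $x,x'$ with values $00$ and $11$ on the two ports. At each vertex they differ on no pins or on exactly two, where $x$ takes opposite values. Their difference therefore consists of paths and cycles along which $x$ alternates. The path from the first port ends at a port where $x=1$, which is not the second port. Exchanging $x$ and $x'$ along this path is a weight-preserving injection into pairs with values $10$ and $01$. □

For a set $A$ of ports, let $c_j$ be the total weight of configurations with $j$ ones in $A$. Joining $A$ to a copy of $E_{|A|+r,\,|A|-j}$ leaves $r$ new ports $y$, and these realize $c_{j+y_1+\dots+y_r}$. We call this *attaching a counter*.

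### 2.2 Consequences of the inequality

A *$K$-switch* is a function of four bits that equals 1 at $1100$ and $0011$, and is at most $1/K$ elsewhere. A set of constraints *has switches* if, for every $K$, some network over it with rational activities realizes a $K$-switch.

**Lemma 4.** *(i) If the support of $f$ is not the set of bases of a matroid, then $\{f\}$ has switches.*

*(ii) $\kappa(\mathcal F)=\infty$ if and only if $\mathcal F\cup\mathcal D$ has switches.*

*Proof.* (i) A set of 0,1 vectors of equal weight is the set of bases of a matroid exactly when adjacent vertices of its convex hull always differ in two coordinates [13]. So there are adjacent vertices $x,x'$ that differ in at least four. Choose an integer linear functional $\phi$ maximized exactly at $x$ and $x'$, and use the activities $\lambda_h(b)=t^{\phi_hb}$. As $t\to\infty$, the weight concentrates on $x$ and $x'$ in a fixed ratio. Take two pins where $(x_h,x'_h)=(1,0)$ and two where it is $(0,1)$. A bounded change in one activity equalizes the two large values.

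(ii) The first two ports of a $K$-switch have $Z_{00},Z_{11}\ge1$ and $Z_{01},Z_{10}\le4/K$. This proves one direction.

Conversely, suppose $Z_{00}Z_{11}>K^2Z_{01}Z_{10}$ for two ports $x_1,x_2$. By continuity we may take the activities rational. Rescale the activities of these two ports so that $Z_{00}=Z_{11}=1$ and $Z_{01},Z_{10}<1/K$. Let $w$ be the total number of ones on all ports, and attach a counter with $r=2$ and $j=w-2$ to the other ports. The result realizes $Z_{x_1x_2}\,\mathbf 1[x_1+x_2+y_1+y_2=2]$, which is a $K$-switch. □

**Lemma 5.** *Suppose $\kappa(\mathcal F)<\infty$. For every network over $\mathcal F\cup\mathcal D$ and every set $A$ of ports, the sequence $(c_j)$ is log-concave and has no internal zeros. Moreover $\kappa(\mathcal F)\le4$.*

*Proof.* Suppose $c_j,c_{j+r}>0$ with $r\ge2$ and only zeros between them. A counter then has $r$ ports that are always equal and take both values. This contradicts (1).

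A counter with $r=2$ gives $c_{j-1}c_{j+1}\le\kappa c_j^2$. To remove the constant, take two copies of the network, each with $w$ ones on its ports. Join the ports outside $A$ in the first copy, and the ports in $A$ in the second, to a degree constraint that requires $w$ ones among them. The two copies must now have equally many ones in $A$. So the set $A$ in the first copy has the sequence $(c_j^2)$. Repeating this $s$ times gives $c_{j-1}c_{j+1}\le\kappa^{1/2^s}c_j^2$, and we let $s\to\infty$.

Finally, let $A$ consist of two ports, and multiply the activity of the value 1 at the first by $\theta>0$. Log-concavity gives $\theta Z_{00}Z_{11}\le(Z_{01}+\theta Z_{10})^2$. Optimizing $\theta$ yields (1) with $\kappa=4$. □

## 3. THE APPROXIMATION ALGORITHM

In this section and the next we assume $\kappa(\mathcal F)\le4$. Networks are over $\mathcal F\cup\mathcal D$, the largest arity is $d$, and constants may depend on $\mathcal F$. The input has $m\le dn/2$ edges.

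Let $\mathcal B$ be the set of assignments to the pins for which $\prod_vf_v\prod_h\lambda_h>0$, ignoring the edges. By Lemma 4, $\mathcal B$ is empty or is the set of bases of a matroid. Configurations of positive weight are the members of $\mathcal B$ with one 1 on each edge, which also fixes the number of ones on the ports. Hence matroid intersection [12] decides in polynomial time whether $Z>0$. We assume from now on that it is.

An edge whose two pins are equal is a *hole*. For $0<\delta\le1$, let $M_\delta(x,y)$ be $\delta$ if $x=y$ and 1 otherwise. The *$\delta$-soft* version of a network has state space $\mathcal B$, and each edge contributes a factor $M_\delta$. By Lemma 3(ii), its distribution is a marginal of that of an ordinary network.

We also introduce *hole weights* $a\in\mathbb R^m$, and define

$$Z_\delta(a)=\sum_{x\in\mathcal B}\ \prod_vf_v(x_v)\prod_h\lambda_h(x_h)\prod_{e=hh'}M_\delta(x_h,x_{h'})\,e^{a_e(x_h+x_{h'}-1)}.$$

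The last factor can be absorbed into the activities. It does not affect states without holes, so $Z_\delta(a)\ge Z$.

Our Markov chain picks a uniformly random vertex and resamples its pins from their conditional distribution. Write $\operatorname{Var}_v$ for the variance under this resampling. The following result is proved in section 4.

**Theorem 6.** *There is a constant $C$ such that, for every $\delta$-soft network with arbitrary activities and every function $g$,*

$$\operatorname{Var}g\le2^{C/\delta^2}\sum_v\mathbb E\operatorname{Var}_vg .$$

The spectral gap is therefore at least $2^{-C/\delta^2}/n$. We start the chain from the product distribution obtained by ignoring the edges, whose density with respect to the target is at most $\delta^{-m}$. This gives almost exact samples in time $2^{O(1/\delta^2)}$ times a polynomial. We can estimate $Z_\delta(a)$ at a similar cost by inserting the edges one at a time, since each successive ratio is the expectation of a variable in $[\delta,1]$.

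It remains to choose the hole weights. The box bound in the next lemma is of the kind studied in [21].

**Lemma 7.** *There is a bound $R$, polynomial in the input size and $\log\delta^{-1}$, such that*

$$\min_{a\in[-R,R]^m}Z_\delta(a)\le2(1+2\delta)^mZ .$$

*Proof.* First ignore the box, and soften the edges one at a time. Cutting the current edge $e$ creates two ports, to which (1) applies. Softening $e$ changes the partition function from $Z_{01}+Z_{10}$ to

$$Z_{01}+Z_{10}+\delta\,(e^{a_e}Z_{11}+e^{-a_e}Z_{00}).$$

The infimum of the last term over $a_e$ is

$$2\delta\sqrt{Z_{00}Z_{11}}\le4\delta\sqrt{Z_{01}Z_{10}}\le2\delta\,(Z_{01}+Z_{10}).$$

By induction, $\inf_aZ_\delta(a)\le(1+2\delta)^mZ$.

Next we move a given $a$ into the box. Put $a_h=a_e$ on both pins of $e$, and $a_h=0$ on the ports. Fix $x^*\in\mathcal B$ without holes. The hole weights contribute $\exp\langle a,x-x^*\rangle$, which is unchanged if a constant is added to every $a_h$.

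Let $e^P$ bound the ratio of any two terms of $Z_\delta(0)$, and put $G=P+\ln(2|\mathcal B|)$. Sort the values $a_h$, and shrink to $G$ every gap that exceeds $G$. After a translation the resulting vector $a'$ lies in $[-mG,mG]^m$. Up to a constant,

$$a=a'+\sum_it_i\mathbf 1_{A_i},$$

where $t_i>0$ and $A_i$ is the set of pins above the $i$th shrunken gap.

Suppose $x$ maximizes the number of ones in $A_i$ over $\mathcal B$, for every $i$. Then $\langle\mathbf 1_{A_i},x-x^*\rangle\ge0$, so the term of $x$ has not increased. For any other $x$, a single basis exchange moves a 1 into some $A_i$ from outside it, and raises $\langle a',x\rangle$ by at least $G$. The term of $x$ is then at most $e^{P-G}Z_\delta(a')$. Summing gives $Z_\delta(a')\le Z_\delta(a)+\frac12Z_\delta(a')$. So $Z_\delta(a')\le2Z_\delta(a)$, and we may take any polynomial bound $R\ge mG$. □

> 1. Decide whether $Z=0$ by matroid intersection.
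> 2. Find $a\in[-R,R]^m$ that minimizes $\ln Z_\delta(a)$ to within an additive 1.
> 3. Estimate $Z_\delta(a)$. For a coarse approximation, output this estimate.
> 4. For a close approximation, multiply it by the fraction of samples that have no holes.

Figure 1: The algorithm.

*Proof of Theorem 1(ii).* The algorithm is shown in figure 1. The function $\ln Z_\delta(a)$ is convex, and its gradient is the expectation of $(x_h+x_{h'}-1)_e\in[-1,1]^m$. Let $D$ be the diameter of the box. Projected gradient descent performs step 2 in $O(mD^2)$ iterations, given gradients with Euclidean error at most $1/(4D)$. Polynomially many samples provide these with high probability, and polynomially many bits of precision suffice throughout.

By Lemma 7 we then have $Z\le Z_\delta(a)\le6e^{2\delta m}Z$. Taking $\delta$ of order $1/\sqrt{\log n}$ gives the first algorithm.

For the second, a sample has no holes with probability $Z/Z_\delta(a)\ge e^{-2\delta m}/6$. So $O(e^{2\delta m}\varepsilon^{-2})$ samples suffice in step 4. The total time is $2^{O(\delta^{-2}+\delta n)}$ times a polynomial, and we take $\delta$ of order $n^{-1/3}$. □

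## 4. ANALYSIS OF THE MARKOV CHAIN

Inequality (1) concerns only two ports. We pass from two ports to all ports, then from ports to soft edges, and finally to arbitrary functions.

### 4.1 Correlations between ports

**Lemma 8.** *There is a constant $\chi_0$ such that, in every network, the covariance matrix of the ports has norm at most $\chi_0$.*

The rows of this matrix sum to zero, and its diagonal entries are at most $1/4$. If no network has two positively correlated ports, then $\chi_0=1/2$ will do.

For the rest of this subsection, suppose that some network has two ports with $Z_{00}Z_{11}>Z_{01}Z_{10}$. By (1), all four numbers are positive and their cross ratio $e^J$ lies in $(1,4]$. Inserting this network between two ports $x,y$, with suitable activities, multiplies the weight by $e^{Jxy}$. We call this *linking* the two ports.

For $p\in(0,1)$, let $c=c(p)$ be the unique solution in $(0,1/(p(1-p)))$ of

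$$c/(1-\rho)^2=e^J-1,\qquad\text{where }\rho=cp(1-p).$$

Then the matrix $1+c(x-p)(y-p)$ is positive and has cross ratio $e^J$. Hence there are smooth functions $b$ and $s$ with

$$e^{Jxy}=e^{\,b(p)+s(p)(x+y-2p)}\,\bigl(1+c(p)(x-p)(y-p)\bigr).\tag{2}$$

Here $b$ is the Bethe free energy of a link. We need the estimates

$$c(p)\le3,\qquad b''(p)\ge J/2.\tag{3}$$

The first is immediate. For the second, reweight two independent Bernoulli($p$) bits by $1+c(x-p)(y-p)$. The new law has marginals $p$ and correlation $\rho$. It is proportional to $e^{Jxy+\theta(x+y)}$, where $\theta=\ln\frac p{1-p}-s(p)$.

Let $\psi(\theta)$ be the logarithm of its normalizing constant. Then $\psi'=2p$ and $\psi''=2p(1-p)(1+\rho)$. Comparing normalizations gives $b=\psi(\theta)-2p\theta-2H(p)$, with $H$ the binary entropy. Differentiating twice,

$$b''=\frac2{p(1-p)}-\frac4{\psi''}=\frac{2c}{1+\rho}\ge c .$$

If $c>1$ then $c>J/2$. Otherwise $\rho\le1/4$ and $c\ge\frac9{16}(e^J-1)\ge J/2$. This proves (3).

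**Lemma 9.** *For every $\eta>0$ there is an $r$ such that, among any $r$ ports of any network, some two have covariance at most $\eta$.*

*Proof.* Call a law on $\{0,1\}^{\mathbb N}$ *attainable* if each of its finite marginals is a limit of joint laws of ports. If the lemma fails, compactness gives an attainable law with all pairwise covariances at least $\eta$.

By Ramsey's theorem, for each $k$ there is an infinite subsequence of coordinates in which all increasing $k$-tuples have laws within $1/k$ of each other. A weak limit as $k\to\infty$ is attainable and is invariant under passing to subsequences. By the theorems of Ryll-Nardzewski and de Finetti [17, Theorem 1.1], it is a mixture of i.i.d. Bernoulli($t$) sequences. The law $\nu$ of $t$ has variance at least $\eta$.

Let $t_-<t_+$ be the extreme points of the support of $\nu$. Put $t_0=(t_-+t_+)/2$, $\zeta=(t_+-t_-)/8$ and $c=c(t_0)$. Link $k$ disjoint pairs of coordinates, using the factor $1+c(x-t_0)(y-t_0)$ provided by (2). The remaining coordinates have an attainable law with mixing measure

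$$\nu_k(dt)\propto(1+c(t-t_0)^2)^k\,\nu(dt).$$

By Lemma 5, the sum of any $\ell$ of these coordinates has a unimodal distribution. Given three disjoint intervals of equal length, a unimodal sequence puts at least as much mass on the middle one as on the lighter outer one. Letting $\ell\to\infty$ gives

$$\nu_k(|t-t_0|\le\zeta)\ge\min_\pm\nu_k(|t-t_\pm|<\zeta).$$

Before normalization, the left side is at most $(1+c\zeta^2)^k$. The right side is at least a positive constant times $(1+9c\zeta^2)^k$. For large $k$ this is a contradiction. □

*Proof of Lemma 8.* Fix a network and disregard its constant ports. Let $\mu$ be the law of the other $q$ ports, $p$ their mean, and $\Lambda$ the top eigenvalue of their covariance matrix, with unit eigenvector $\xi$.

We link many copies of the network and estimate a free energy from both sides. Links are added one at a time, as in the interpolation method [4], but we choose them so that both estimates survive.

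For small $t>0$, define $\mu_\pm(x)=\mu(x)(1\pm t\langle\xi,x-p\rangle)$. These laws have means $p\pm t\Lambda\xi$. Their relative entropies with respect to $\mu$ are at most their $\chi^2$-divergences, which equal $t^2\Lambda$.

For large $K$, approximate $\mu_\pm$ by laws $\hat\mu_\pm$ with the same support and with probabilities in $\frac1K\mathbb Z$. Let $p^\pm$ be their means, and put $p^0=(p^++p^-)/2$.

Take $N$ copies of the network. A copy of port $i$ has *type* $i$, and for a port $u$ we write $p_u^0$ for the coordinate of its type. Let $L$ be a set of disjoint links, each between ports of equal type. Define $U_L(x)=\exp(J\sum_{uv\in L}x_ux_v)$ and

$$S(L)=\min_{\theta\in\mathbb R^{Nq}}\ \ln\mathbb E_{\mu^{\otimes N}}\Bigl[U_L(x)\exp\sum_u\theta_u(x_u-p_u^0)\Bigr].$$

Clearly $S(\emptyset)\le0$. The minimum is attained, because $p^0$ lies in the relative interior of the convex hull of the support of $\mu$. The minimizer defines a distribution $\pi_L$ with marginals $p^0_u$. It is the distribution of a network in which the unlinked ports are still ports.

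*Upper estimate.* Let $u,v$ be unlinked ports of type $i$ with $\operatorname{Cov}_{\pi_L}(x_u,x_v)\le\eta$. Subtract $s(p_i^0)$ from $\theta_u$ and $\theta_v$. By (2) and (3),

$$S(L+uv)\le S(L)+b(p_i^0)+3\eta.\tag{4}$$

*Lower estimate.* Draw $2K$ independent replicas $x^1,\dots,x^{2K}$ from $\mu^{\otimes N}$. Let $\mathcal E$ be the event that, in every copy, the first $K$ replicas have empirical law $\hat\mu_+$ and the last $K$ have empirical law $\hat\mu_-$. Put

$$W(L)=\mathbb E\Bigl[\mathbf 1_{\mathcal E}\prod_kU_L(x^k)\Bigr].$$

On $\mathcal E$ we have $\sum_k(x_u^k-p_u^0)=0$ for every $u$, so $\theta$ cancels from the product over replicas. Hence

$$2K\,S(L)\ge\ln W(L).\tag{5}$$

Apply (2) with parameter $p_i^+$ in the first $K$ replicas, and with $p_i^-$ in the others. The linear terms cancel on $\mathcal E$, leaving

$$\prod_ke^{Jx_u^kx_v^k}=e^{K(b(p_i^+)+b(p_i^-))}\bigl(1+\langle\Phi_u,\Phi_v\rangle\bigr).$$

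The vector $\Phi_u$ has one coordinate for each non-empty set of replicas, namely the product over that set of $\sqrt{c(p_i^\pm)}\,(x_u^k-p_i^\pm)$. Thus $|\Phi_u|^2\le4^{2K}$.

Let $\mathbb E_L$ denote expectation under the law weighted by $\mathbf 1_{\mathcal E}\prod_kU_L(x^k)$. If $\mathbb E_L\langle\Phi_u,\Phi_v\rangle\ge-\eta$, then

$$\ln W(L+uv)\ge\ln W(L)+K\bigl(b(p_i^+)+b(p_i^-)\bigr)+\ln(1-\eta).\tag{6}$$

*Choosing the links.* By Lemma 9, the pairs that fail the hypothesis of (4) contain no large clique. Nor do the pairs that fail the hypothesis of (6), because $\mathbb E_L|\sum_u\Phi_u|^2\ge0$ for every set of ports of one type. By Ramsey's theorem there is an $r'$, independent of $N$ and $L$, such that any $r'$ unlinked ports of one type contain a pair satisfying both hypotheses.

Add such links for as long as possible. Each type receives between $(N-r')/2$ and $N/2$ links. The standard estimate for the probability of an empirical law gives

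$$\frac{\ln W(\emptyset)}{NK}\ge-D(\hat\mu_+\|\mu)-D(\hat\mu_-\|\mu)-\frac{2^{q+1}\ln(K+1)}K .$$

Combine this with (4), (5) and (6), and divide by $NK$. Let $N\to\infty$, then $\eta\to0$, and then $K\to\infty$. Using (3), we obtain

$$2t^2\Lambda\ \ge\ \frac12\sum_i\bigl[b(p_i+t\Lambda\xi_i)+b(p_i-t\Lambda\xi_i)-2b(p_i)\bigr]\ \ge\ \frac J4\,t^2\Lambda^2 .$$

Hence $\Lambda\le8/J$. □

### 4.2 Correlations between edges

To apply Lemma 8 to a soft edge, we cut the edge with small probability and so expose two ports. The activities at the cut must be chosen so that cutting does not bias the statistic under study.

Given $\omega:\{0,1\}^2\to\mathbb R$ with total sum zero, call a function $\varphi$ on $\{0,1\}^2$ *balanced* if $\langle\omega,\varphi\rangle=0$. Put $A=200/\delta$.

**Lemma 10.** *For every such $\omega$ we can write $x-y=\alpha z\varphi+\psi$, where $z$ is one of the coordinates $x,y$, and:*

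- *$\varphi$ and $\psi$ are balanced;*
- *$0\le\varphi\le1$, and the matrix with entries $\varphi(x,y)M_\delta(x,y)$ has rank at most one;*
- *$|\alpha|\le A$ and $|\psi|\le A$.*

*Proof.* If $\omega=0$, take $\varphi=0$ and $\alpha=0$. Otherwise scale so that $\sum|\omega|=2$. Then $|\omega|\le1$, and there are cells $P,Q$ with $\omega_P\ge1/3$ and $\omega_Q\le-1/3$.

It suffices to find a balanced $\varphi$, as in the second item, with $|\langle\omega,z\varphi\rangle|\ge\delta/96$. For then $\alpha=\langle\omega,x-y\rangle/\langle\omega,z\varphi\rangle$ makes $\psi$ balanced, and $|\alpha|\le192/\delta$.

Suppose two cells in one row or column have opposite signs, and both have $|\omega|\ge\delta/24$. Set $\varphi=\delta/(24|\omega|)$ on these cells and $\varphi=0$ elsewhere, and let $z$ be the coordinate in which they differ.

Otherwise $P$ and $Q$ are opposite corners, and $|\omega|<\delta/24$ on the other two cells. Start from the function $\delta/(4M_\delta)$, and multiply it by $\theta$ at $P$ and by $1/\theta$ at $Q$. For $\theta\in[1/4,4]$, the result $\varphi$ satisfies the second item. With $\sigma=\delta/M_\delta(P)\ge\delta$,

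$$\bigl|\,4\langle\omega,\varphi\rangle-\sigma(\theta\omega_P+\omega_Q/\theta)\bigr|\le\delta/12 .$$

So $\langle\omega,\varphi\rangle$ is positive at $\theta=4$ and negative at $\theta=1/4$. Choose $\theta$ where it vanishes. The row containing $P$ then contributes at least $\frac14(\sigma/12-\delta/24)\ge\delta/96$, and the other row contributes the negative of this. Take $z=x$. □

For each edge $e=hh'$, put $X_e=x_h-x_{h'}$. Let $\delta_0=e^{-1/(2d)}$.

**Lemma 11.** *There is a constant $C_1\ge1$ such that $\operatorname{Cov}(X)\preceq C_1\delta^{-2}I$ in every $\delta$-soft network with $\delta\le\delta_0$.*

*Proof.* Let $T=\sum_e\ell_eX_e$, and fix $\gamma\in(0,1/2)$ with $\delta_0(1+\gamma)<1-2\gamma$. Draw a state from the network, and then give the edges random labels, one at a time.

On reaching $e=hh'$, define

$$\omega(a,b)=\mathbb E\bigl[(T-\mathbb ET)\,\mathbf 1[x_h=a,\ x_{h'}=b]\ \big|\ \text{earlier labels}\bigr].$$

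Assume inductively that the earlier labels leave the mean of $T$ unchanged, so that $\omega$ sums to zero. Apply Lemma 10, evaluating its functions at $(x_h,x_{h'})$. Label the edge

$$\textit{cut}\ \text{ with probability }\gamma\varphi,\qquad\pm\ \text{ with probability }\tfrac12(1-\gamma\varphi\pm\gamma\psi/A).$$

All three probabilities are balanced functions. So every label again leaves the mean of $T$ unchanged.

Conditioning on a label multiplies the factor on $e$ by the probability of that label. After a cut the factor has rank one, so the two pins become ports with new activities. After $\pm$, its cross ratio is at most $\delta^2(1+\gamma)^2/(1-2\gamma)^2<1$, so Lemma 3(ii) realizes it. Thus Lemma 8 applies to the conditional law given all the labels.

Put $Y_e=\ell_e\alpha z/\gamma$ if $e$ is cut, and $Y_e=\pm\ell_eA/\gamma$ otherwise. Let $Y=\sum_eY_e$. Given the state and the earlier labels, the mean of $Y_e$ is $\ell_e(\alpha z\varphi+\psi)=\ell_eX_e$. The errors $Y_e-\ell_eX_e$ are therefore martingale differences, and

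$$\mathbb E(Y-T)^2\le(A/\gamma)^2|\ell|^2 .$$

Given the labels, $Y$ is an affine function of distinct ports, so its variance is at most $\chi_0(A/\gamma)^2|\ell|^2$. Since the conditional mean of $T$ is constant,

$$\operatorname{Var}T=\mathbb E\operatorname{Var}(T\mid\text{labels})\le2(1+\chi_0)(A/\gamma)^2|\ell|^2.\qquad\square$$

### 4.3 The spectral gap

The last step is a Gaussian decomposition of the measure, following Bauerschmidt and Bodineau [3] and Chen and Eldan [10].

*Proof of Theorem 6.* Put $\tau=\ln(1/\delta)$, so that an edge contributes a factor proportional to $e^{\tau X_e^2}$. Let $\Pi(\tau)$ be the best constant in the variance inequality over all soft networks with parameter $\tau$. Let $\chi(\tau)$ be the supremum of $\|\operatorname{Cov}(X)\|$ over the same networks. At $\tau=0$ the vertices are independent, so $\Pi(0)\le1$ and $\chi(0)\le d/2$.

We claim that, for $0<\epsilon\le\tau$,

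$$\epsilon\,\chi(\tau-\epsilon)\le1/4\quad\Longrightarrow\quad\Pi(\tau)\le2\,\Pi(\tau-\epsilon).\tag{7}$$

Observe $Y=\sqrt{2\epsilon}\,X+\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Given $Y$, the state has the law of a soft network with parameter $\tau-\epsilon$ and modified activities.

Write the density of $Y$ as $e^{-V}$. Then $\nabla^2V=I-2\epsilon\operatorname{Cov}(X\mid Y)\succeq I/2$. The gradient of $\mathbb E[g\mid Y]$ is $\sqrt{2\epsilon}\operatorname{Cov}(X,g\mid Y)$, whose squared length is at most $\frac12\operatorname{Var}(g\mid Y)$. The Brascamp–Lieb inequality [6] therefore gives $\operatorname{Var}\mathbb E[g\mid Y]\le\mathbb E\operatorname{Var}(g\mid Y)$. Hence

$$\operatorname{Var}g\le2\,\mathbb E\operatorname{Var}(g\mid Y)\le2\,\Pi(\tau-\epsilon)\sum_v\mathbb E\operatorname{Var}_v(g\mid Y).$$

Conditioning on $Y$ can only decrease each expected variance on the right. This proves (7).

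Taking $\epsilon=\tau$ gives $\Pi(\tau)\le2$ for $\tau\le1/(2d)$. Above this value, Lemma 11 permits a step of size $\epsilon=e^{-2\tau}/(4C_1)$, truncated so as not to pass $1/(2d)$. Each full step reduces $e^{2\tau}$ by at least $1/(4C_1)$. So $O(\delta^{-2})$ steps suffice, and each costs a factor of 2. □

## 5. THE HARD CASE

Amplifying a gadget until it can copy a bit is the strategy used for the six-vertex model in [8]. We first show that copying gives hardness, and then that $\kappa=\infty$ gives copying even when $\mathcal F$ does not contain $\mathcal D$.

**Lemma 12.** *If $\mathcal F$ has switches and does not have product type, then the conclusion of Theorem 1(iii) holds.*

*Proof.* Take $f\in\mathcal F$ that does not have product type. Disregard pins that are constant on its support. Call two other pins equivalent if their sum modulo 2 is constant on the support, and choose a representative of each class.

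Suppose the representatives were pairwise uncorrelated under all positive activities. Then the logarithm of their generating polynomial would have vanishing mixed partial derivatives. The polynomial would factorize, and $f$ would have product type.

So for some positive rational activities, two inequivalent pins realize a matrix with non-zero determinant. It has at most one zero entry, by inequivalence. After complementing arguments and applying activities, it becomes

$$B=\begin{pmatrix}1&1\\1&\beta\end{pmatrix},\qquad0\le\beta<1 .$$

For some $\gamma>0$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex cubic graph to within $\gamma N$ [1]. Fix a large integer $W$, and choose $r\ge1$ with $\beta^r\le1/W$.

Represent each vertex of the graph by a path of $3r$ $K$-switches, consecutive ones being joined by one edge. This gadget has two *proper* states, of weight 1, in which every switch takes a large value. In these states $3r+1$ ports equal a common bit and $3r+1$ equal its complement. Give weight $W$ to the state in which the bit is 1. Choose $K$ so large that the improper states of the gadget have total weight at most 1.

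For each edge of the graph, attach $r$ copies of $B$ to the two bits. This is possible because both literals are available at the ports.

Divide $Z$ by the known normalizing constants. A maximum independent set gives $Z\ge W^\alpha$. For an upper bound, label each gadget 0, 1 or improper. If $k$ gadgets are labelled 1 and these span $j$ edges, the labelling contributes at most $W^k\beta^{rj}\le W^{k-j}\le W^\alpha$. Hence

$$W^\alpha\le Z\le3^NW^\alpha .$$

For large $W$, an approximation to $Z$ within a factor $2^N$ determines $\alpha$ to within $\gamma N$. The network has $O(N)$ vertices, and its activities come from a fixed finite set. □

*Proof of Theorem 1(iii).* By Lemma 5, $\kappa(\mathcal F)=\infty$. By Lemma 12 it suffices to show that $\mathcal F$ has switches. By Lemma 4(i), we may assume that every support is a matroid.

Suppose the uniform matroids $U_{1,3}$ and $U_{2,3}$ both occur as minors of supports. Force the other pins, and use activities to equalize the three remaining weights. This realizes both members of $\mathcal D$, and Lemma 4(ii) applies.

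Otherwise, complementing all bits if necessary, $U_{2,3}$ does not occur. Then no support has a circuit of size three or more. So each $f\in\mathcal F$ has some pins fixed to 0, and is a positive function of a choice of one pin from each of several disjoint classes.

If every $f$ factorized over its classes, then $\mathcal D$ would realize all of $\mathcal F$. Lemma 3(iii) would give $\kappa(\mathcal F)\le1$, a contradiction. So some $f$ has two classes, with two pins in each, whose $2\times2$ table of weights has cross ratio different from 1 for some fixed choice in the other classes.

Forcing all other pins gives a function supported on $x_1\ne x_2$ and $x_3\ne x_4$. Place $r$ copies in series, joining $x_2,x_4$ of each copy to $x_1,x_3$ of the next. This raises the table entrywise to the power $r$. For large $r$, activities make two opposite entries equal to 1 and the other two at most $1/K$. Up to the order of the ports, the result is a $K$-switch. □

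## 6. AN APPLICATION: THE LIMITS OF LOG-CONCAVITY

If all constraints are log-concave, then $Z$ is the coefficient of $\prod_hz_h$ in a product of two log-concave polynomials. One is the product of the generating polynomials of the vertices. The other has a factor $z_h+z_{h'}$ for each edge and $1+z_h$ for each port. So [9, Theorem 1.6] gives an fpras.

To see what happens beyond this class, let $f$ have rank $k\ge2$. Forcing $k-2$ pins to 1 leaves a function of pairs of pins. We regard it as a symmetric matrix $A$ with zero diagonal, and call it a *quadratic minor* of $f$. Define

$$\sigma(f)=\sup\frac{(u^{\mathsf T}Au)(v^{\mathsf T}Av)}{(u^{\mathsf T}Av)^2},$$

over non-zero quadratic minors $A$ and positive vectors $u,v$. Write $\bar g(x)=g(\mathbf 1-x)$.

**Lemma 13.** *If $f$ and $\bar g$ have rank at least 2 and $\sigma(f)\,\sigma(\bar g)>4$, then $\kappa(\{f,g\})=\infty$.*

*Proof.* Choose $A,u,v$ for $f$, with ratio $\sigma_1$. We first build a gadget with two blocks of $N$ ports. Put $w_k=u$ for a port $k$ of the first block, and $w_k=v$ for a port of the second.

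Use vertices $E_{2N+1,1}$ to impose $x_i=\sum_kz_{ik}$ on each pin $i$ of the minor, giving $z_{ik}=1$ the weight $w_k(i)$. Use the complementary degree constraints to impose $y_k=\sum_iz_{ik}$. Exactly two of the ports $y_k$ equal 1, and the pair $\{k,l\}$ has weight $w_k^{\mathsf T}Aw_l$.

Make the same construction from $\bar g$, with ratio $\sigma_2$, and complement it. This gives a gadget over $\{g\}\cup\mathcal D$ in which exactly two ports equal 0. We may assume $\sigma_1\sigma_2>4$.

Chain together $r$ gadgets of each kind alternately, joining adjacent blocks by $N$ edges. Let $j\in\{0,1,2\}$ be the number of ones in the first block of ports. It determines the count in each of the $2r+1$ bundles, including the two outer ones.

Consider the ratio $c_0c_2/c_1^2$. Each gadget contributes $\sigma_1$ or $\sigma_2$ to it, and each bundle contributes $\binom N2/N^2$. Therefore

$$\frac{c_0c_2}{c_1^2}=(\sigma_1\sigma_2)^r\Bigl(\frac{N-1}{2N}\Bigr)^{2r+1}.$$

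For large $N$ and $r$ this exceeds 1. By Lemma 5, $\kappa=\infty$. □

*Proof of Theorem 2.* We use the following result of Brändén and Huh [5, Theorems 2.25 and 2.30]. If the support of an ice-type constraint is a matroid, and each of its quadratic minors has at most one positive eigenvalue, then the constraint is log-concave.

For $k\ge2$, let $g_k$ have two blocks of $k$ pins and be supported on the inputs with exactly two zeros. Its value is 2 if the zeros lie in the same block, and 1 otherwise.

The support is a uniform matroid, and each quadratic minor is a $4\times4$ matrix. If the four pins split evenly between the blocks, its eigenvalues are $4,0,-2,-2$. Otherwise it is a positive diagonal scaling of the all-ones matrix minus the identity. Hence $g_k$ is log-concave. It does not have product type, since the size $k(2k-1)$ of its support is not a power of two. Letting $u$ and $v$ approach the indicator vectors of the blocks gives

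$$\sigma(\bar g_k)\ge4(1-1/k)^2 .$$

Now suppose $f$ is not log-concave. If its support is not a matroid, then $\kappa(\{f,g_2\})=\infty$ by Lemma 4.

Otherwise some quadratic minor $A$ has two positive eigenvalues. Take $u=\mathbf 1$, and choose $w$ with $w^{\mathsf T}Au=0$ and $w^{\mathsf T}Aw>0$. For small $t>0$, the positive vector $v=u+tw$ shows that $\sigma(f)>1$. Thus $\sigma(f)\,\sigma(\bar g_k)>4$ for large $k$, and Lemma 13 gives $\kappa(\{f,g_k\})=\infty$. In either case Theorem 1(iii) applies. □

The same constraints show that tractability is not preserved under unions. Each of $g_4$ and $\bar g_4$ admits an fpras, the second by reversing every arrow. But $\sigma(\bar g_4)^2\ge(9/4)^2>4$, and so we have the following.

**Corollary 14.** *There is an ice-type constraint on eight pins, with values in $\{0,1,2\}$, such that it and its arrow reversal each admit an fpras, while for networks using both it is NP-hard to approximate $Z$ within a factor $c^n$ for some $c>1$.*
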